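# Weak-Monotonic versus Order-Independent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is *weak-monotonic* if data that confirm its hypothesis never make it withdraw a positive verdict, and *dual weak-monotonic* if they never make it withdraw a negative one. It is *order-independent* if permuting the data does not affect its hypothesis. For identification in the limit from informant, these demands can be met together. We show that they can be incompatible once uniform guarantees are required.

Halfspaces with margin $1/10$ in Hilbert space are predicted with at most 100 mistakes by the perceptron, which meets both monotonicity demands. The same holds for the maximum margin rule, which is order-independent. We prove that every deterministic order-independent learner meeting *either* monotonicity demand makes $\Omega(T)$ mistakes on worst-case sequences of length $T$, whatever hypotheses it uses. The implied constant depends on the learner.

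For order-independent learners that update only after mistakes, randomization lowers the optimum to $\Theta(\gamma^{-2}\log(\gamma^2T))$. Here the margin $\gamma$ is at most $1/4$, the length and the finite dimension are sufficiently large, and the sequence is fixed in advance. Finally, we construct a class of partial concepts of VC dimension at most 8 that no deterministic, consistent, order-independent learner meeting either monotonicity demand can PAC learn at any rate.

## 1. Introduction

A learner that generalizes must sometimes retract a conclusion. Following Jantke [17], Lange, Zeugmann and Kapur [20] asked how much non-monotonic reasoning this requires. Their mildest constraints, weak monotonicity and its dual, are modelled on cumulativity in non-monotonic logic (cf. Gabbay [9]). They restrict the learner only while all the data agree with its hypothesis. A weak-monotonic learner may then only generalize, and a dual weak-monotonic learner may only specialize.

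A logical consequence operation has a further property: it acts on a *set* of assumptions, so their order does not matter. The combination of monotonicity with order independence is among the problems raised at the end of [20]. For identification in the limit from positive data it was studied by Lange and Zeugmann [19]. For indexed families and informants there is no conflict, since Gold's [11] identification by enumeration has all these properties.

Identification in the limit puts no bound on the errors made along the way. The present paper asks whether the postulates remain compatible when errors are counted. Two classical algorithms illustrate the question. The perceptron ignores correctly classified examples, but it depends on their order. The maximum margin rule ignores the order, but a correctly classified example may move its hyperplane. Both have a mistake bound that depends only on the margin. Can one learner combine their virtues?

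Our main result, Theorem 1, gives a negative answer for deterministic learners, margin at most $1/10$ and infinite dimension. Order independence together with just one of the two monotonicity demands forces a linear number of mistakes. The hypotheses may be arbitrary sets, and the learner need not be computable. Thus every successful deterministic order-independent learner for this problem must reverse verdicts *in both directions* on data that only confirm what it believed.

We then determine how far randomization helps learners that update only after mistakes (Theorem 3). We also show that, for consistent deterministic learners, the conflict can persist when examples are drawn at random (Theorem 4). The class used there consists of partial concepts, or alternatively of total functions with unbounded range.

The closest earlier results concern stability and particular forms of learning algorithms. Blondal et al. [5] proved that list replicable learning of large margin halfspaces depends on the dimension. Our Theorem 2 adapts their topological approach and that of Chase et al. [7]. It needs both monotonicity demands, and Example 1 shows that one demand alone behaves differently. Daniely and Shalev-Shwartz [8] and Hou [15] ruled out proper learning and local regularization, respectively, for certain multiclass problems. Order invariance of parametric update rules is studied in [27]. Our lower bounds assume nothing about the form of the algorithm.

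We use Ramsey's theorem to make a learner homogeneous, as in Alon et al. [3]. The observation that mutually confirming samples force equal hypotheses is familiar from violator spaces [10] and non-clashing teaching [18]. It is not available under one-sided monotonicity. Instead, we construct many mutually confirming samples whose hypotheses each have a private error. The learner is then obliged to keep all of these errors.

Section 2 fixes the definitions. Section 3 proves the main theorem. Section 4 treats conservative and probabilistic learners, and Section 5 treats random examples. Open problems are collected in Section 6.

## 2. Preliminaries

Let $X$ be a set of instances. An *example* is a pair $(x,y)\in X\times\{0,1\}$, and a *sample* is a finite sequence of examples. A *concept* is a partial function from $X$ to $\{0,1\}$ (cf. [2]). Its domain expresses a promise about the instances that may occur. A sample is *admissible* for a class if some concept in the class agrees with all its examples.

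A *learner* $M$ maps every sample $\sigma$ to a hypothesis $M(\sigma):X\to\{0,1\}$, which we identify with a subset of $X$. Learners are deterministic unless stated otherwise.

**Definition 1.** (cf. [4, 17, 20]) *A sample $\tau$* ***confirms*** *$M(\sigma)$ if $\tau$ is an admissible extension of $\sigma$ and $M(\sigma)$ agrees with every example in $\tau$. The learner $M$ is*

(A) ***weak-monotonic*** *if $M(\sigma)\subseteq M(\tau)$ whenever $\tau$ confirms $M(\sigma)$,*

(B) ***dual weak-monotonic*** *if $M(\sigma)\supseteq M(\tau)$ whenever $\tau$ confirms $M(\sigma)$,*

(C) ***conservative*** *if both* (A) *and* (B) *hold.*

We call $M$ *consistent* if $M(\sigma)$ agrees with every admissible $\sigma$. It is *mistake-driven* if, within admissible samples, appending a correctly classified example never changes its hypothesis. Mistake-driven learners are conservative, and the converse holds for consistent learners.

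**Definition 2.** *$M$ is* ***order-independent*** *if permuting an admissible sample $\sigma$ does not change $M(\sigma)$.*

This includes the set-driven and the rearrangement-independent learners of [19].

On a sequence of examples, $M$ predicts each label from the preceding examples. Let $\mathrm{mist}_M(T)$ be the largest number of wrong predictions on an admissible sequence of length $T$. This is a non-decreasing function of $T$.

For $0<\gamma<1$, the class $HALF_\gamma$ has the unit sphere of $\ell_2$ as its instance set. Each unit vector $w$ defines the concept that equals 1 where $\langle w,x\rangle\ge\gamma$ and 0 where $\langle w,x\rangle\le-\gamma$. The corresponding class in $\mathbb R^N$ is denoted by $HALF^N_\gamma$.

**Proposition 1.** (Novikoff [24]; cf. Li and Long [21]) *$HALF_\gamma$ has a mistake-driven learner and an order-independent learner, each making at most $\gamma^{-2}$ mistakes.*

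The first learner is the perceptron. The second predicts with the shortest vector $v$ satisfying $(2y-1)\langle v,x\rangle\ge1$ on the sample. The quantity $\|v\|^2$ never decreases, grows by at least 1 at each mistake, and never exceeds $\gamma^{-2}$.

## 3. Weak-monotonic prediction of halfspaces

For very large margins, one-sided monotonicity is harmless.

**Example 1.** Let $\gamma>1/\sqrt2$. Accept $x$ iff $\langle x,p\rangle>0$ for some positive instance $p$ seen so far. This learner is order-independent, and its hypotheses only grow. Positive instances make an angle of less than $45^\circ$ with $w$, and negative ones do so with $-w$. Hence the learner makes at most one mistake. $\diamond$

For a smaller constant margin the situation changes completely.

**Theorem 1.** *Let $\gamma\le1/10$. Let $M$ be a deterministic order-independent learner for $HALF_\gamma$ that is weak-monotonic or dual weak-monotonic. Then, for every $m\ge1$,*

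$$\mathrm{mist}_M(m)=m\qquad\text{or}\qquad \mathrm{mist}_M(T)\ge\lfloor T/m\rfloor\ \text{ for all }T.$$

*Consequently, $\liminf_{T\to\infty}\mathrm{mist}_M(T)/T>0$, and $\mathrm{mist}_M(T)\ge\lfloor\sqrt T\rfloor$ for every $T$.*

*Proof.* The first consequence is immediate from the alternative, and the second follows by taking $m=\lfloor\sqrt T\rfloor$. Exchanging the labels preserves $HALF_\gamma$ and exchanges the two monotonicity demands. So we may assume that $M$ is weak-monotonic.

Suppose that $\mathrm{mist}_M(m)<m$, and let $L\ge1$. We shall force $L$ mistakes in at most $Lm$ rounds. Set $K=100Lm$, and let $e_0,e_1,\ldots$ be an orthonormal basis of $\ell_2$.

We first make $M$ homogeneous. For a $K$-element set $I$ of positive integers, define the unit vector

$$x_I=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt K}\sum_{i\in I}e_i\Big).$$

Colour each $Km$-element set $Q$ of positive integers by the table of all predictions

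$$M\big((x_{I_1},y_1),\ldots,(x_{I_s},y_s)\big)(x_I),\qquad s<m,\quad I_1,\ldots,I_s,I\subseteq Q.$$

Subsets are recorded by their positions within $Q$, so there are finitely many colours. By Ramsey's theorem, there is an infinite set $W$ whose $Km$-element subsets all have the same colour. For index sets inside $W$, such a prediction therefore depends only on the labels and on the order and equality relations among the indices. If fewer than $Km$ indices occur, pad with larger elements of $W$.

From now on we work with tuples $a\in\mathbb Q^K$. Given finitely many tuples, take a finite set of pairs containing all their pairs $(j,a_j)$. Order it lexicographically, and embed it into $W$ by an increasing map $\iota$. Encode $a$ by $x_I$, where $I=\{\iota(j,a_j)\mid j\le K\}$.

For a sample $\sigma$ of fewer than $m$ labelled tuples, let $H(\sigma)(a)$ be the prediction of $M$ on the encodings. It does not depend on the choice of $\iota$. Moreover:

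$(*)$ $H(\sigma)(a)$ is determined by the labels and by the order and equality relations among the entries within each single coordinate.

*Claim A.* Let $d\ne0$ be rational, and let $s(a)$ be the number of entries of $a$ equal to 0 minus the number equal to $d$. Suppose a sample has $s(a)\ge0.48K$ for its positive tuples and $s(a)\le0$ for its negative tuples. Then it has an admissible encoding.

Include all pairs $(j,0)$ and $(j,d)$ in the domain of $\iota$, and put

$$u=\frac1{\sqrt K}\sum_{j=1}^K\big(e_{\iota(j,0)}-e_{\iota(j,d)}\big)-0.24\,e_0 .$$

The inner product of $u$ with the encoding of $a$ is $(s(a)/K-0.24)/\sqrt2$. Since $\|u\|^2<2.06$, the vector $u/\|u\|$ has margin at least $0.24/\sqrt{4.12}>1/10$. This proves the claim.

Let $Y_r$ consist of all examples $(a,1)$ in which $a$ has at most $r$ non-zero entries, and all examples $(a,0)$ in which $a$ has no zero entry.

*Claim B.* There are an integer $r$ with $K/2\le r\le0.52K-2$ and a sample $\sigma$ from $Y_r$ of length less than $m$ such that $H(\sigma)$ agrees with all of $Y_{r+2}$.

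Start with the empty sample and $r=K/2$. As long as $H(\sigma)$ errs on an example from $Y_{r+2}$, append that example and increase $r$ by 2. If this happened $m$ times, we would obtain a sequence from $Y_{K/2+2m}$ on which all $m$ predictions are wrong. Since $K/2+2m\le0.52K$, Claim A applies with any $d\neq0$ not occurring in the sequence. This contradicts $\mathrm{mist}_M(m)<m$. Hence the process stops earlier, which proves the claim.

Multiplying all entries by a positive integer, we may assume that the non-zero entries of $\sigma$ have absolute value at least 3. By $(*)$, Claim B remains true.

For $J\subseteq\{1,\ldots,K\}$, let $z(J)$ have entry 0 on $J$ and entry $-2$ elsewhere. Claim B gives $H(\sigma)(z(\emptyset))=0$. Choose an inclusion-maximal $J$ with $H(\sigma)(z(J))=0$. Then

$$H(\sigma)\big(z(J\cup\{i\})\big)=1\quad\text{for all }i\notin J,\qquad\text{and}\qquad K-|J|>r+2. \tag{1}$$

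The inequality holds because $H(\sigma)$ accepts every tuple with at most $r+2$ non-zero entries.

For each $i\notin J$ we define a variant $\sigma_i$ of $\sigma$ by replacing every entry 0 in coordinate $i$ with $-1$. We also define $z_i$ by changing the $i$th entry of $z(J)$ from $-2$ to $-1$.

*Claim C.* Let $i,j\notin J$. Then $H(\sigma_i)$ agrees with every example in $\sigma_j$, and $H(\sigma_i)(z_j)=1$ iff $j=i$.

Let $\psi$ be an increasing bijection of $\mathbb Q$ that fixes everything outside $(-3,3)$ and satisfies $\psi(-1)=0$. Let $\psi_i$ apply $\psi$ to coordinate $i$. It maps $\sigma_i$ to $\sigma$, so $(*)$ gives

$$H(\sigma_i)(a)=H(\sigma)(\psi_i a).$$

We distinguish four cases.

*Case 1.* $a$ is a positive tuple of $\sigma_j$. Then $\psi_i a$ has at most $r+2$ non-zero entries, and the prediction is 1.

*Case 2.* $a$ is a negative tuple of $\sigma_j$. Then $a$ is a negative tuple of $\sigma$ and is fixed by $\psi_i$. The prediction is 0.

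*Case 3.* $a=z_i$. Then $\psi_i a=z(J\cup\{i\})$, and the prediction is 1 by (1).

*Case 4.* $a=z_j$ with $j\ne i$. Then $\psi_i a$ and $z(J)$ both vanish on $J$, and all their other entries lie in $(-3,0)$. No entry of $\sigma$ lies in that interval. By $(*)$, the prediction equals $H(\sigma)(z(J))=0$.

This proves the claim.

By (1), we can choose distinct $i_1,\ldots,i_L\notin J$. Consider the sequence

$$\sigma_{i_1},\ \ldots,\ \sigma_{i_L},\ (z_{i_1},0),\ \ldots,\ (z_{i_L},0),$$

whose length is at most $Lm$. We apply Claim A with $d=-2$. The positive tuples have at least $K-r-1\ge0.48K$ zeros and no entry $-2$. The negative tuples of the variants have no zeros. Finally, $s(z_i)=|J|-(K-|J|-1)<0$ by (1). Thus the sequence has an admissible encoding, which we feed to $M$.

When $z_i$ arrives, the sample seen so far can be permuted to begin with $\sigma_i$. By Claim C, it confirms the hypothesis produced on $\sigma_i$, and that hypothesis accepts $z_i$. Order independence and weak monotonicity force the current hypothesis to accept $z_i$ as well. Hence all of the last $L$ predictions are wrong. $\square$

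## 4. Conservative and probabilistic prediction

When both monotonicity demands are imposed, no margin helps, in contrast to Example 1. Moreover, linear dimension suffices for the lower bound.

**Theorem 2.** *Let $0<\gamma<1$, $T\ge1$ and $N\ge2T$. Every deterministic, conservative, order-independent learner $M$ for $HALF_\gamma^N$ satisfies $\mathrm{mist}_M(T)=T$.*

*Proof.* Suppose that $\mathrm{mist}_M(T)<T$. Take a centrally symmetric triangulation of the unit sphere, so fine that any two vertices of a simplex have inner product at least $\gamma$. For a simplex with vertex set $A$, put

$$Y_A=\{(x,1),(-x,0)\mid x\in A\}.$$

Every sample from $Y_A$ is admissible. Call such a sample *final* if its hypothesis agrees with all of $Y_A$.

Starting from the empty sample and repeatedly appending a misclassified example, we reach a final sample in fewer than $T$ steps. Any two final samples satisfy

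$$M(\sigma)=M(\sigma\sigma')=M(\sigma'\sigma)=M(\sigma').$$

Denote their common hypothesis by $g_A$.

Assign to the finitely many hypotheses so obtained points $p(g)\in\mathbb R^{N-1}$ in general position. Map the barycentre of $A$ to $p(g_A)$, and extend linearly over the barycentric subdivision. By the Borsuk–Ulam theorem, two antipodal points have the same image. Hence there is a chain $A_0\subset\cdots\subset A_k$ for which the convex hulls of $\{p(g_{A_i})\}_i$ and $\{p(g_{-A_i})\}_i$ meet.

These two sets are disjoint, since any $x\in A_0$ is accepted by every $g_{A_i}$ and rejected by every $g_{-A_i}$. Their union is therefore affinely dependent and has at least $N+1$ points. So one of the two chains carries at least $T+1$ different hypotheses.

Pass through this chain in increasing order, at each stage appending misclassified examples until the sample is final. This gives an admissible sequence of at least $T$ examples, each of them a mistake, a contradiction. $\square$

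A *probabilistic* learner is a probability distribution over learners. It is called mistake-driven and order-independent if it almost surely has these properties. The sequence of examples is chosen before the learner is drawn.

**Theorem 3.** *Let $\gamma\le1/4$ and $\gamma^2T\ge1000$.*

(1) *For every finite $N$, some probabilistic, mistake-driven, order-independent learner for $HALF^N_\gamma$ makes at most $\gamma^{-2}(\ln(\gamma^2T)+2)$ expected mistakes on every admissible sequence of length $T$.*

(2) *If $N\ge10\gamma^{-2}\ln(\gamma^2T)$, then every such learner makes at least $c\,\gamma^{-2}\ln(\gamma^2T)$ expected mistakes on some admissible sequence of length $T$. Here $c>0$ is an absolute constant.*

*Proof.* For Assertion (1) we use identification by enumeration along a random list, with the standard analysis of the Gibbs rule (cf. [13]). Draw $v_1,v_2,\ldots$ independently from the standard Gaussian measure $\pi$. Output the first halfspace $\{x\mid\langle v_i,x\rangle>0\}$ that agrees with the sample. The list is almost surely dense, so this defines a mistake-driven, order-independent learner.

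Let $V_t$ be the set of vectors agreeing with the first $t$ examples. The probability of a mistake in round $t$ is

$$1-\frac{\pi(V_t)}{\pi(V_{t-1})}\le\ln\frac{\pi(V_{t-1})}{\pi(V_t)}.$$

Thus the expected total is at most $-\ln\pi(V_T)$.

Put $a=\sqrt{2\ln(\gamma^2T)}$ and $B=\{u\mid|\langle u,x_t\rangle|<a\text{ for all }t\le T\}$. If $w$ is the target, then $(a/\gamma)w+B\subseteq V_T$. Šidák's inequality [26] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives

$$\pi(B)\ge(1-e^{-a^2/2})^T\ge e^{-2/\gamma^2}.$$

Since $B$ is symmetric, Jensen's inequality gives $\pi(h+B)\ge e^{-\|h\|^2/2}\pi(B)$ for every $h$. Assertion (1) follows.

For Assertion (2) we use two facts about the cube $\{-1,1\}^k$.

(I) At least $|A|\log_2(2^k/|A|)$ edges leave any non-empty set $A$ (Harper [12]).

(II) Let $w$ be uniform, and let the coordinates of $z$ agree with those of $w$ independently with probability $3/4$. Then $\mathbb E[f(w)g(z)]\ge(\mathbb E\sqrt f)^2(\mathbb E\sqrt g)^2$ for all $f,g\ge0$ (reverse hypercontractivity, cf. [22]).

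Let $n\ge10^4$, $k=\lceil96\ln n\rceil$ and $\varepsilon=1/3000$. For $w$ in the cube, let $\mu_w$ be the following distribution. Draw $z$ as in (II), and output $(z/\sqrt k,1)$ or $(-z/\sqrt k,0)$ with equal probability.

By Hoeffding's inequality, this example fails to have margin $1/4$ with respect to $w/\sqrt k$ with probability at most $e^{-k/32}\le n^{-3}$. Also, $\mu_{w'}\le3\mu_w$ for neighbouring vertices $w,w'$.

Fix a deterministic, mistake-driven, order-independent learner $M$ for $HALF^k_{1/4}$. Choose $w$ uniformly and feed $M$ independent examples from $\mu_w$. Let $p_t$ be the probability of a mistake in round $t+1$.

*Claim.* $p_t>\varepsilon/t$ whenever $\sqrt n\le t<n$.

Suppose not. We extract a partition with small boundary, a device also used for replicable algorithms [16]. Independently for each $w$, draw a sample $\sigma_w$ of length $t$ from $\mu_w$, and put $g_w=M(\sigma_w)$.

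Let $(w,w')$ be a uniformly chosen ordered pair of neighbours. The probability that $g_w$ errs on $\sigma_{w'}$ is at most $3tp_t\le3\varepsilon$, and likewise with the roles exchanged. The concatenation of the two samples is inadmissible with probability at most $4t/n^3\le\varepsilon$. If none of these events occurs, then $g_w=M(\sigma_w\sigma_{w'})=g_{w'}$.

By Markov's inequality, we can fix the samples so that two bounds hold. First, $g_w\ne g_{w'}$ on at most a $21\varepsilon$ fraction of the edges. Second, the $\mu_w$-error of $g_w$, averaged over $w$, is at most $3p_t$.

Let $\alpha_g$ be the fraction of vertices $w$ with $g_w=g$. By (I),

$$\sum_g\alpha_g\log_2(1/\alpha_g)\le21\varepsilon k.$$

Let $\phi_g(z)$ be the fraction of the two examples belonging to $z$ on which $g$ errs. This function takes values in $[0,1]$ and has mean $1/2$ on the cube, so $\mathbb E\sqrt{\phi_g}\ge1/2$. Apply (II) to the indicator of $\{w\mid g_w=g\}$ and to $\phi_g$. Summing over $g$ and using Jensen's inequality, we get

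$$\frac{3\varepsilon}t\ \ge\ 3p_t\ \ge\ \frac14\sum_g\alpha_g^2\ \ge\ \frac14\,2^{-21\varepsilon k}.$$

Since $k\le97\ln n$, this yields $t<2^{21\varepsilon k}<\sqrt n$, a contradiction. The claim is proved.

Summing over $t$ gives at least $(\varepsilon/3)\ln n$ expected mistakes in $n$ rounds. Replace the random sequence by a fixed admissible one whenever it is inadmissible. This costs at most $1/n$ in expectation and leaves at least $(\varepsilon/4)\ln n$ mistakes.

Finally, set $r=\lfloor1/(16\gamma^2)\rfloor$ and $n=\lfloor T/r\rfloor$. Then $r\ge1/(32\gamma^2)$ and $\max\{10^4,\gamma^2T\}\le n\le32\gamma^2T$, so $rk\le N$. Play independent copies of the random sequence, one after another, in $r$ orthogonal subspaces of dimension $k$.

Samples with margin $1/4$ in these subspaces jointly have margin $1/(4\sqrt r)\ge\gamma$. Hence, once the earlier blocks and the learner's random choice are fixed, the preceding bound applies to each block. The expected total is at least $r(\varepsilon/4)\ln n$. Some fixed sequence attains this bound, and we pad it to length $T$ by repetitions. $\square$

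## 5. Learning from random examples

We next ask whether the conflict disappears when the examples are independent and identically distributed. Let $\mathrm{risk}_M(n)$ be the supremum, over all concepts and all distributions on their domains, of the expected error of $M$ after $n$ examples. The learner *PAC learns* the class if $\mathrm{risk}_M(n)\to0$.

For an indexed family of total languages of finite VC dimension, identification by enumeration is a PAC learner [6]. For partial concepts we shall see that no order-independent, consistent, weak-monotonic substitute need exist.

In this section hypotheses may be partial, and an undefined value counts as an error. We say that $M$ *never reverses* $b\in\{0,1\}$ if, whenever $\tau$ confirms $M(\sigma)$,

$$M(\sigma)(x)=b\quad\Longrightarrow\quad M(\tau)(x)\ne1-b.$$

For total hypotheses, $b=1$ gives weak monotonicity and $b=0$ gives its dual.

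A *frame* is a finite linearly ordered set in which every three-element subset *points to* one of its members and *announces* a bit. Isomorphisms preserve the order, the pointers and the bits. A labelling of a subset of a frame is *truthful* if, in each of its triples, the member pointed to carries the announced bit.

Let $X$ be the disjoint union of one frame of each isomorphism type, effectively coded by $\mathbb N$. The class $TRI$ consists of all labellings of subsets of a single frame that become truthful after deleting one block of consecutive, equally labelled elements of their domain. The block may be empty. Note that restrictions of concepts are again concepts.

Frames are ordered complete 3-uniform hypergraphs with six edge types. The Ramsey theorem for ordered structures therefore applies to them, in the following form.

**Proposition 2.** (Nešetřil and Rödl [23]; Abramson and Harrington [1]) *For every frame $B$ and all $k,r$ there is a frame $R$ with the following property. For every $r$-colouring of the $k$-element subsets of $R$, there is a copy of $B$ in $R$ within which isomorphic $k$-element subsets have the same colour.*

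**Theorem 4.**

(1) *$TRI$ has VC dimension at most 8. It has a consistent order-independent learner with risk at most $8/(n+1)$, and a consistent conservative learner with risk at most $50/n$ for $n\ge2$. Both are computable.*

(2) *Let $M$ be a deterministic, consistent, order-independent learner for $TRI$ that never reverses $b$, for some $b\in\{0,1\}$. Then $\liminf_{n\to\infty}\mathrm{risk}_M(n)>0$.*

(3) *If such an $M$ is conservative, then $\mathrm{risk}_M(n)\ge1/4$ for every $n\ge1$.*

*Proof.* We begin with Assertion (1). In any subset of a frame, at most two members are not pointed to by a triple from that subset. Hence there are at most four truthful labellings. Nine points have 45 non-empty blocks, and so at most $4+45\cdot2\cdot4=364<2^9$ admissible labellings. This bounds the VC dimension.

For each finite $Y\subseteq X$, join two admissible labellings of $Y$ if they differ at exactly one point. By [14], this graph has an orientation with out-degrees at most 8. Fix one effectively.

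To predict at $x$, let $Y$ consist of $x$ and the instances seen. If both labels of $x$ are admissible together with the sample, follow the corresponding edge. If exactly one is admissible, output it, and otherwise output 0. This learner $A$ is consistent and order-independent. Among any $n+1$ admissible examples, at most 8 are mispredicted from the others. Thus its risk is at most $8/(n+1)$ (cf. [2]).

The conservative learner changes its hypothesis only after a mistake. If the mistake occurs in round $t$, it runs $A$ on the first $2^{\lfloor\log_2t\rfloor}$ examples and corrects the result on all data seen.

Let $m$ be the power of two with $2m\le n<4m$. If a mistake occurs after round $m$, the final hypothesis is a corrected output of $A$ on $m$ or $2m$ examples. This contributes at most $12/m<48/n$ to the risk. Otherwise, the hypothesis held after round $m$ survives at least $n/2$ fresh examples. This contributes at most $\max_{0\le p\le1} p(1-p)^{n/2}\le2/n$. Assertion (1) follows.

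Now let $M$ be as in Assertion (2), and fix $n\ge1$. Colour each $(n+1)$-element subset of a frame by the table of predictions of $M$ at its points, for all samples of length $n$ over those points. Points are recorded by their positions in the order, so there are finitely many colours.

*Claim A.* One can prescribe a colour for each isomorphism type of size $n+1$ so that every frame has a copy in $X$ obeying the prescription.

For each $k>n$, apply Proposition 2 to a frame containing copies of all frames of size at most $k$. Each application yields a prescription. There are finitely many prescriptions, so one occurs for infinitely many $k$. This proves the claim. Copies obeying this prescription are called *faithful*.

Every word $(s_1,y_1)\cdots(s_k,y_k)$ over $\{\text{left},\text{right}\}\times\{0,1\}$ defines a frame on points $p_1,\ldots,p_k$, called its *nest*. For $i<j$, let $p_i<p_j$ iff $s_i=\text{left}$. For $i<j<l$, the triple $\{p_i,p_j,p_l\}$ points to $p_i$ and announces $y_i$. The *natural labelling* $p_i\mapsto y_i$ is truthful. Every subset of a nest is the nest of the corresponding subsequence.

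Call a pair of words $(u,v)$ of total length $n$ *open* if the following holds for each of the four letters $a=(s,y)$. On a faithful copy of the nest of $uav$, when given the naturally labelled points of $u$ and $v$, the learner predicts $y$ at the point of $a$. An open pair has $|v|\ge2$, since otherwise the frame does not depend on $y$.

*Claim B.* If no pair is open, then $\mathrm{risk}_M(n)\ge1/4$.

Choose a word of length $k$ uniformly at random. Use the natural labelling and the uniform distribution on a faithful copy of its nest. With probability at least $1-(n+1)^2/k$, the indices of the $n$ training points and the test point are distinct.

Condition on such indices and on all letters except that of the test point. The remaining letter is uniform, and at least one of its four values causes an error. So some word gives expected error at least $\frac14(1-(n+1)^2/k)$. Letting $k\to\infty$ proves the claim.

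*Claim C.* Suppose $(u,v)$ is open, and let $q\ge1$. Then there is a concept $c\in TRI$ whose domain consists of points $z_1,\ldots,z_q$, all labelled $1-b$, and at most $qn$ other points. Moreover, there are samples $\sigma_1,\ldots,\sigma_q$ of $c$, each listing $n$ distinct points among the latter, such that $M(\sigma_i)(z_i)=b$ and $M(\sigma_i)$ agrees with $c$ on the rest of its domain.

Let $P$ be the set of points of $u$ in the nest of $uv$. The points of $v$ are consecutive. Replace them by

$$z_1<\cdots<z_q<F_1<\cdots<F_q,$$

where each $F_i$ is a copy of the nest of $v$. Give $P$ and the $F_i$ their natural labels, and label every $z_i$ by $1-b$. Triples inside one $F_i$ retain their structure. The others are defined as follows.

- A triple meeting $P$ points to that member of $P$ which occurs first in $u$, and announces its label.
- A triple with two points in $F_i$ and one in $F_j$, $j\ne i$, points to the latter and announces its label.
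- A triple with points in three different sets $F_i$ points to its leftmost member and announces its label.
- A triple consisting of $z_j$ and two points of $F_i$ points to $z_j$. It announces $b$ if $j=i$, and $1-b$ otherwise.
- All remaining triples contain some $z_j$ and are defined arbitrarily.

Deleting the block $z_1,\ldots,z_q$ leaves a truthful labelling. On a faithful copy of this frame we therefore obtain a concept $c$.

Let $\sigma_i$ list $P\cup F_i$ with its labels. Adding any single further point to $P\cup F_i$ gives the nest of $uav$ for some letter $a$. The bit of $a$ is the label of the added point, except that it is $b$ for $z_i$. Openness gives the required predictions outside $P\cup F_i$, and consistency gives them inside. This proves the claim.

We can now prove Assertion (3). If an open pair existed, Claim C with $q=2$ would give $M(\sigma_1)=M(\sigma_1\sigma_2)=M(\sigma_2)$. But $M(\sigma_1)$ and $M(\sigma_2)$ differ at $z_1$. Hence Claim B applies for every $n$.

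For Assertion (2), we may assume that $\mathrm{risk}_M(n)<1/4$ for some $n\ge1$. For this $n$ there is an open pair. Let $t\ge2n\ln(4n)$, and apply Claim C with

$$q=\Big\lfloor\frac{t}{2n\ln(4n)}\Big\rfloor .$$

Give each $z_i$ probability $1/(2t)$, and spread the remaining mass evenly over the other points. Each of them receives at least $1/(2qn)$. Draw a sample $\tau$ of length $t$.

For fixed $i$, some point of $\sigma_i$ is missing from $\tau$ with probability at most $ne^{-t/(2qn)}\le1/4$. The point $z_i$ occurs with probability at most $1/2$. Thus, with probability at least $1/4$, a permutation of $\tau$ confirms $M(\sigma_i)$. In that event $M(\tau)$ errs at $z_i$, because $M$ never reverses $b$. Summing over $i$ gives

$$\mathrm{risk}_M(t)\ \ge\ \frac q{8t}\ \ge\ \frac1{32\,n\ln(4n)}.$$

The right-hand side does not depend on $t$. This proves Assertion (2). $\square$

The promise can be removed by allowing more labels, using a device of Pabbaraju [25]. Regard a function as its graph and its examples as positive data. Weak monotonicity and its dual then refer to inclusion of graphs, as in the definitions for text in [20].

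**Corollary 5.** *There is a uniformly computable family of total functions $\mathbb N\to\mathbb N$ with the following properties. It is PAC learnable with risk at most $8/(n+1)$. It is not PAC learnable by any deterministic, consistent, order-independent learner with single-valued hypotheses that is weak-monotonic or dual weak-monotonic on graphs.*

*Proof.* Enumerate $TRI$ effectively as $c_0,c_1,\ldots$. Extend $c_i$ to $f_i$ by giving it the value $i+2$ outside its domain.

Consider the learner that outputs $f_i$ once it sees the label $i+2$, and follows $A$ until then. Among $n+1$ examples containing a label above 1, at most one is mispredicted from the others. Otherwise at most 8 are. This gives the risk bound.

Conversely, take a learner of the kind described. Restrict it to samples with labels 0 and 1, and treat all other predicted values as undefined. Either inclusion between single-valued graphs excludes reversals, so Theorem 4 applies. $\square$

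## 6. Conclusions and Open Problems

Weak monotonicity and order independence can each be harmless and yet jointly prevent deterministic learning. For worst-case prediction, this happens on halfspaces with margin $1/10$ in Hilbert space. For consistent PAC learning, it happens on a class of partial concepts of bounded VC dimension. In both cases no choice of hypothesis space helps. This contrasts with identification in the limit, where a suitable hypothesis space removes the cost of dual weak monotonicity even for positive data [20].

We leave three problems open.

1. How many mistakes must a deterministic, conservative, order-independent learner make on $HALF_\gamma^N$ for fixed $\gamma$? Theorem 2 gives $\lfloor N/2\rfloor$, whereas enumerating a net of the sphere gives $2^{O(N)}$.
2. Does the lower bound of Theorem 3 extend to probabilistic learners that meet only one monotonicity demand?
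3. For total languages of finite VC dimension, can an order-independent, conservative learner always attain risk $O(1/n)$?
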